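Claude

*Autonomous unpublished manuscript*

Article

# Sharp Efficiency Bounds for Dirichlet Policies in High-Dimensional Portfolio Selection

**Abstract**

We determine how much of the attainable gain a Dirichlet policy can collect in entropy-regularized, long-only portfolio selection with $d$ assets. Gains are measured from the uniformly randomized portfolio. First, for a single decision whose reward is concave in the mean allocation, an explicit Dirichlet policy collects at least one half of the optimal gain. For linear rewards, the worst-case fraction is $1/2+(\log(\pi/e)+o(1))/\log d$. Second, the continuous-time problem obeys a dichotomy. As $d\to\infty$, the fraction guaranteed in every market is exactly $1/2$ for an increasing utility whose relative risk aversion is everywhere at least one. It is zero for every other increasing utility and for the mean–variance reward. For a Dirichlet reference law with parameter $\kappa$, the constant $1/2$ becomes $\max\{0,1-1/(2\kappa)\}$. Third, changing the sampler removes the loss. A scaled Dirichlet policy with the same network outputs is within $O(\sqrt{\log d/d})$ of the optimum over all randomized policies, including for mean–variance selection with deterministic coefficients.

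**Keywords:** continuous-time reinforcement learning; Dirichlet policy; entropy regularization; long-only portfolio; approximation ratio; logarithmic barrier

**MSC:** 93E35; 91G10; 60E15

## 1. Introduction

In continuous-time reinforcement learning, an investor draws a portfolio from a probability law and is rewarded for the entropy of that law [1,2]. The optimal law is a Gibbs distribution whose exponent is proportional to the Hamiltonian. For unconstrained mean–variance selection it is Gaussian, so a Gaussian Actor loses nothing [2]. Portfolio constraints lead to truncated Gaussian laws [3]. On the simplex of long-only, fully invested portfolios, the Gibbs law is inconvenient to sample even for a linear Hamiltonian [4].

A convenient substitute is the Dirichlet policy, used for portfolio weights by André and Coqueret [5]. Qi, Xia, Deng, and Guan [6] employ it in their martingale Actor–Critic method with up to 1000 assets. They center the entropy at the uniform law and divide it by the number of assets, which keeps both reward and penalty of order one in high dimension. Their Hamilton–Jacobi–Bellman (HJB) equation optimizes over all laws on the simplex, whereas their Actor produces only Dirichlet laws. We ask what fraction of the optimal gain survives this restriction.

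Earlier work addresses neighboring questions. Hu et al. [7] observe that the Gibbs law is Dirichlet when the Hamiltonian is logarithmic in the weights, but portfolio Hamiltonians are quadratic. Noguer i Alonso [8] bounds the effect on expected utility of a Dirichlet policy's dispersion about its own mean. Jézéquel, Ostrovskii, and Gaillard [9] approximate Gibbs laws on the simplex by truncated Gaussians, with an additive error bound that does not vanish after division by $d$. Constant-factor variational approximations are known for Ising models [10]. To our knowledge, no such guarantee or impossibility result is known for Dirichlet policies.

Several established tools enter our proofs. The logarithmic barrier is the large-deviation rate of Dirichlet laws [11], and Lemma 1 below is a dual form of the bound in [12]. The scaled Dirichlet law is classical [13]. Our extremal markets use the condensation threshold familiar from rank-one spherical integrals [14]. The proof of Theorem 3(c) combines correlation rounding [15] with Maurey's sampling argument [16]. The new results are the following.

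- *A sharp one-step guarantee.* Every randomized allocation can be replaced by a Dirichlet law that moves half as far from equal weights and costs at most half as much entropy. We find the worst-case approximation ratio for linear rewards, including its first correction in $d$.
- *A dichotomy in continuous time.* The guarantee survives compounding exactly when an increasing utility is concave in log wealth. Otherwise no positive fraction is guaranteed. The latter conclusion also holds for the mean–variance reward of [6].
- *An asymptotically optimal sampler.* We give a scaled Dirichlet policy with linear sampling cost whose loss vanishes as $d\to\infty$. We also identify the limiting control problem.

Section 2 sets out the model, and Section 3 states the bounds for Dirichlet policies. Section 4 presents the alternative sampler. Section 5 treats power utility and mean–variance selection, and Section 6 discusses scope. The proofs are in Appendix A.

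## 2. Relaxed Long-Only Control and Entropy Foundations

We first specify the wealth dynamics and the two policy classes being compared. We then introduce an unrandomized problem that serves as an intermediate benchmark. Policies are denoted by $\nu$, leaving $\pi$ for the constant.

### 2.1. Wealth Dynamics and the Regularized Objective

Fix $T>0$ and $\kappa>0$. For $d\ge2$, let $\mathcal U=\{u\in[0,1]^d:\sum_i u_i=1\}$, $m^\circ=\mathbf 1/d$, and $\nu^\circ=\operatorname{Dir}(\kappa\mathbf 1)$. A law $\nu$ on $\mathcal U$ has mean $m(\nu)$ and entropy cost

$$
K(\nu)=\frac{\operatorname{KL}(\nu\,\|\,\nu^\circ)}{\kappa d}, \tag{1}
$$

where KL is the Kullback–Leibler divergence. For $\kappa=1$, the reference is uniform and $-K$ is the normalized entropy of [6] (Equation (80)).

Let $W$ be a Brownian motion of any finite dimension $n$, and let $B$ be an independent scalar Brownian motion. Write $\mathbb F^W$ for the augmented filtration of $W$ and $\mathbb F$ for that of $(W,B)$. A *market with bound $L$* consists of $\mathbb F^W$-progressive coefficients $\mu_t\in\mathbb R^d$ and $\sigma_t\in\mathbb R^{d\times n}$ such that

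$$
|\mu_t^i|\le L,\qquad (\sigma_t\sigma_t^\top)_{ii}\le L\qquad\text{for all }i.
$$

A *policy* is an $\mathbb F$-progressive process $(\nu_t)$ of laws on $\mathcal U$. Put $m_t=m(\nu_t)$ and $q_t=\int|\sigma_t^\top(u-m_t)|^2\,\nu_t(\mathrm du)$. Relaxed wealth satisfies

$$
\frac{\mathrm dX_t}{X_t}=m_t\cdot\mu_t\,\mathrm dt+m_t^\top\sigma_t\,\mathrm dW_t+\sqrt{q_t}\,\mathrm dB_t,\qquad X_0=1. \tag{2}
$$

Its drift and quadratic variation are the policy averages of those of a self-financing portfolio, as in [1,6]. Write $Y^\nu=\log X_T$. For a terminal reward $g$ and a temperature $\gamma>0$, the objective is

$$
J(\nu)=\mathbb E\Big[f(Y^\nu)-\gamma\int_0^TK(\nu_t)\,\mathrm dt\Big],\qquad f(y)=g(e^y). \tag{3}
$$

**Assumption 1.** *The function $f$ is $C^2$, and $|f'(y)|+|f''(y)|\le C_ge^{C_g|y|}$ for some constant $C_g$.*

This assumption is in force throughout. It covers logarithmic, power, and quadratic rewards. Constants denoted by $C$ depend only on $g,L,T,\gamma$, and $\kappa$.

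### 2.2. Policy Classes and Their Gains

Let $V$ be the supremum of $J$ over all policies. Let $V_D$ be its supremum over policies $\nu_t=\operatorname{Dir}(\alpha_t)$, where $\alpha_t\in(0,\infty)^d$ is any progressive process. The corresponding gains are

$$
G=V-J(\nu^\circ),\qquad G_D=V_D-J(\nu^\circ).
$$

They satisfy $0\le G_D\le G$ and are unchanged when a constant is added to the reward.

**Definition 1.** *The efficiency $\operatorname{Eff}_\kappa(g)$ is the supremum of all $\vartheta\in[0,1]$ such that, for every $L,\gamma>0$,*

$$
\limsup_{d\to\infty}\ \sup_{\text{markets with bound }L}\ (\vartheta G-G_D)\le0 .
$$

Thus the efficiency ignores losses that vanish with the dimension.

### 2.3. The Logarithmic Barrier

For $m\in\mathcal U$, define

$$
D_1(m)=-\frac1d\sum_i\log(dm_i),\qquad D_2(m)=\log\Big(\frac1d\sum_i\frac1{dm_i}\Big). \tag{4}
$$

Both functions are convex, symmetric, and infinite on the boundary of $\mathcal U$. Jensen's inequality gives $0\le D_1\le D_2$.

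**Lemma 1** (cf. [12])**.** *Every law $\nu$ on $\mathcal U$ satisfies $K(\nu)\ge D_1(m(\nu))$.*

For an $\mathbb F^W$-progressive allocation $m$, let $Y^m$ be the terminal log wealth obtained by holding $m_t$ without randomization. The *barrier problem* is

$$
V_B=\sup_mJ_B(m),\qquad J_B(m)=\mathbb E\Big[f(Y^m)-\gamma\int_0^TD_1(m_t)\,\mathrm dt\Big]. \tag{5}
$$

The same logarithmic term appears in the construction of equal-risk-contribution portfolios [17].

## 3. The Efficiency of Dirichlet Policies

We begin with two entropy inequalities, apply them to one decision, and then pass to continuous time. Throughout,

$$
\theta=\max\Big\{0,\,1-\frac1{2\kappa}\Big\},
$$

so that $\theta=1/2$ for the uniform reference.

### 3.1. Upper and Lower Entropy Bounds

**Proposition 1.**

*(a) Let $\kappa>1/2$ and $m\in\mathcal U$. The Dirichlet law $\widehat\nu$ with parameters*

$$
\alpha_i=\tfrac12+\big(\kappa-\tfrac12\big)\,d\,m_i \tag{6}
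$$

*has mean $(1-\theta)m^\circ+\theta m$ and cost $K(\widehat\nu)\le\theta D_1(m)$.*

*(b) For every $\kappa>0$, every Dirichlet law $\nu$ with mean $m$ satisfies*

$$
K(\nu)\ge\theta D_1(m)+\Big(1-\theta-\frac1{\kappa d}\Big)D_2(m). \tag{7}
$$

A Dirichlet law normalizes independent gamma variables with a common scale. It can favor an asset only by giving it a larger shape, which also reduces its relative dispersion. The term $D_2$ in (7) records the entropy lost in this way.

### 3.2. One-Step Policy Improvement

For a function $\Phi$ of the mean allocation, define

$$
\mathcal G(\Phi)=\sup_\nu\big\{\Phi(m(\nu))-\Phi(m^\circ)-K(\nu)\big\}, \tag{8}
$$

and let $\mathcal G_D(\Phi)$ be the supremum over Dirichlet laws. The temperature has been absorbed into $\Phi$. When $\Phi(m)=r\cdot m$, we write $\mathcal G(r)$ and $\mathcal G_D(r)$. In this case the Gibbs law attains (8).

**Theorem 1** (Sharp one-step guarantee)**.**

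*(a) Every continuous concave $\Phi$ satisfies $\mathcal G_D(\Phi)\ge\theta\,\mathcal G(\Phi)$, in every dimension.*

*(b) For $\kappa=1$, as $d\to\infty$,*

$$
\inf_{r\notin\mathbb R\mathbf 1}\frac{\mathcal G_D(r)}{\mathcal G(r)}=\frac12+\frac{\log(\pi/e)+o(1)}{\log d}. \tag{9}
$$

*(c) For $\kappa=1$, every $d\ge2$, and every $r\notin\mathbb R\mathbf 1$,*

$$
\lim_{t\downarrow0}\frac{\mathcal G_D(tr)}{\mathcal G(tr)}=\frac6{\pi^2}\cdot\frac{d+1}d. \tag{10}
$$

Part (c) shows that a substantial loss does not require a specially chosen reward vector. At high temperature and large $d$, about 39% of the gain is lost in every direction.

### 3.3. The Continuous-Time Dichotomy

**Theorem 2** (Efficiency in continuous time)**.**

*(a) If $f$ is concave, nondecreasing, and nonconstant, then*

$$
G_D\ge\theta G-\frac Cd \tag{11}
$$

*in every market with bound $L$, and $\operatorname{Eff}_\kappa(g)=\theta$.*

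*(b) If $f'(y_0)\ge0$ and $f''(y_0)>0$ at some point $y_0$, then $\operatorname{Eff}_\kappa(g)=0$.*

*Both upper bounds on the efficiency remain valid if one considers only markets with constant coefficients, two distinct drifts, and invertible volatility.*

The two cases exhaust the nonconstant nondecreasing rewards. Since $f''(y)=xg'(x)+x^2g''(x)$ at $x=e^y$, the first case means that the relative risk aversion $-xg''/g'$ is at least one wherever $g'>0$. A failure of this condition on any interval, however short, removes the guarantee entirely. For $\kappa\le1/2$, which includes the Jeffreys reference, the efficiency is zero in both cases.

## 4. An Asymptotically Optimal Sampling Scheme

The discussion after Proposition 1 suggests carrying the allocation in the scales of the gamma variables. Given an interior point $m$, such as the softmax output of a network, draw independent variables

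$$
Z_i\sim\text{Gamma with mean }m_i\text{ and shape }\kappa+\sqrt d\,m_i,\qquad\text{and set }u_i=\frac{Z_i}{\sum_jZ_j}. \tag{12}
$$

Let $S(m)$ be the law of $u$. For holdings of order $1/d$, the shape stays close to $\kappa$, which preserves entropy. For large holdings, the added term suppresses fluctuations that would otherwise affect wealth. Let $V_S$ be the supremum of $J$ over policies $S(m_t)$.

**Theorem 3** (Asymptotic optimality)**.**

*(a) For interior $m$, one has $K(S(m))\le D_1(m)+\kappa^{-2}d^{-1/2}$. In every market with bound $L$, every interior $\mathbb F^W$-progressive allocation satisfies*

$$
J(S(m))\ge J_B(m)-Cd^{-1/2}.
$$

*(b) If $f$ is concave and nondecreasing, then $V\le V_B$. Hence $V-V_S\le Cd^{-1/2}$.*

*(c) If $\mu$ and $\sigma$ are deterministic and continuous, then for every reward satisfying Assumption 1,*

$$
V_B-\frac C{\sqrt d}\le V_S\le V\le V_B+C\sqrt{\frac{\log d}d}. \tag{13}
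$$

Like a Dirichlet policy, (12) needs $d$ network outputs and $d$ gamma draws. By part (a), its entropy need not be computed, since it suffices to optimize the explicit objective (5). Equation (13) also shows that, in high dimension, the normalized entropy acts on the optimal value as a logarithmic diversification penalty.

## 5. Financial Applications

### 5.1. Power and Logarithmic Utility

Let $g_R(x)=x^{1-R}/(1-R)$ for $R\ge0$, $R\ne1$, and let $g_1(x)=\log x$. Then $f'>0$, and $f''$ has the sign of $1-R$. Theorem 2 gives the following classification.

**Corollary 1.** *For the uniform reference, $\operatorname{Eff}_1(g_R)=1/2$ when $R\ge1$, and $\operatorname{Eff}_1(g_R)=0$ when $R<1$.*

For $R\ge1$, the guarantee is attained within the family $\alpha_i=\frac12+\frac d2\operatorname{softmax}_i$ with unrestricted logits. The Actor in [6] has the same affine form, with coefficients $0.15$ and $2d$ and with bounded logits.

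### 5.2. Mean–Variance Portfolio Selection

For a target $z$ and a fixed multiplier $w>0$, the reward in [6] is $g_w(x)=-(x-w)^2+(w-z)^2$. Here $f'(y)=2e^y(w-e^y)$ and $f''(y)=2e^y(w-2e^y)$. Both are positive when $e^y<w/2$, so Theorems 2(b) and 3(c) apply.

**Corollary 2.** *For every $w>0$ and $\kappa>0$, one has $\operatorname{Eff}_\kappa(g_w)=0$. In contrast, the policies (12) attain the optimal value up to $C\sqrt{\log d/d}$ in every deterministic continuous market with bound $L$.*

The first conclusion applies to every Dirichlet Actor, whatever its network or training method. The one-period Markowitz objective of the mean allocation is concave and is covered by Theorem 1(a). The guarantee is lost through the compounding of returns.

## 6. Conclusions

With the uniform reference, Dirichlet policies collect at least half of the optimal gain in a concave one-step problem, and this constant cannot be improved uniformly in the dimension. In continuous time, the guaranteed fraction for an increasing utility is one half or zero, according to its relative risk aversion. For the mean–variance reward it is zero. The sampler (12) removes the loss asymptotically.

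These results concern the regularized training objective, at a fixed multiplier in the mean–variance case. They make no claim about the backtested returns in [6] or about convergence of training. The zero-efficiency examples use a tuned temperature, so Theorem 2(b) is a worst-case statement. We have not determined the optimal rate in (13), nor extended its upper bound to random coefficients for general rewards.

**Abbreviations**

HJB, Hamilton–Jacobi–Bellman; KL, Kullback–Leibler.

## Appendix A. Proofs of Theoretical Results

Write $\ell(x)=x-1-\log x$ and $x_i=dm_i$. Then $\sum_i\ell(x_i)=dD_1(m)$. The symbol $\psi$ denotes the digamma function.

### Appendix A.1. Proof of Lemma 1

Let $m=m(\nu)$. If some $m_i=0$, then $\nu$ is singular and $K(\nu)=\infty$. Otherwise, put $a_i=1/(dm_i)$. Integrating $e^{-a\cdot z}\prod_iz_i^{\kappa-1}$ over the positive orthant, first coordinatewise and then radially, gives

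$$
\int(a\cdot u)^{-\kappa d}\,\nu^\circ(\mathrm du)=\prod_ia_i^{-\kappa}.
$$

The variational inequality for relative entropy, Jensen's inequality, and $a\cdot m=1$ yield

$$
\operatorname{KL}(\nu\|\nu^\circ)\ge-\kappa d\int\log(a\cdot u)\,\nu(\mathrm du)+\kappa\sum_i\log a_i\ge\kappa dD_1(m).\qquad\square
$$

### Appendix A.2. Proof of Proposition 1

Comparison of $\psi'(t)=\sum_{j\ge0}(t+j)^{-2}$ with integrals gives the classical bounds

$$
\frac1{2t^2}<\psi'(t)-\frac1t<\frac1{t^2}\quad(t>0),\qquad\psi'(t)<\frac1{t-1/2}\quad(t>1/2). \tag{A1}
$$

Let $\Lambda(a)=a\log a-a-\log\Gamma(a)$. A gamma variable $Z$ with shape $a$ and mean $x$ has density $z^{-1}e^{\Lambda(a)-a\ell(z/x)}$, and $\mathbb E\log(Z/x)=-\Lambda'(a)$. Its divergence from the gamma law with shape $b$ and mean one is therefore

$$
b\,\ell(x)+\chi_b(a), \tag{A2}
$$

where

$$
\chi_b(a)=\Lambda(a)-\Lambda(b)-(a-b)\Lambda'(a)=\int_b^a(t-b)\Big(\psi'(t)-\frac1t\Big)\mathrm dt .
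$$

Since $\int_b^a(t-b)t^{-2}\mathrm dt=\ell(b/a)$, (A1) implies, for either ordering of $a$ and $b$,

$$
\tfrac12\ell(b/a)\le\chi_b(a)\le\ell(b/a). \tag{A3}
$$

Let $\alpha_0=\sum_i\alpha_i$ and $m=\alpha/\alpha_0$. Compare independent gamma variables of shapes $\alpha_i$ and means $m_i$ with independent gamma variables of shape $\kappa$ and mean $1/d$. Under both laws, the normalized vector is Dirichlet and is independent of the sum, which has mean one. Hence

$$
\operatorname{KL}(\operatorname{Dir}(\alpha)\|\nu^\circ)=\sum_i\big[\kappa\ell(x_i)+\chi_\kappa(\alpha_i)\big]-\chi_{\kappa d}(\alpha_0). \tag{A4}
$$

In particular, when $\alpha_0=\kappa d$,

$$
\operatorname{KL}(\operatorname{Dir}(\alpha)\|\nu^\circ)=\sum_i\int_\kappa^{\alpha_i}(t-\kappa)\psi'(t)\,\mathrm dt. \tag{A5}
$$

**Part (a).** The parameters (6) sum to $\kappa d$, which gives the stated mean. By (A5) and (A1),

$$
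\kappa dK(\widehat\nu)\le\sum_i\int_\kappa^{\alpha_i}\frac{t-\kappa}{t-1/2}\,\mathrm dt=\Big(\kappa-\frac12\Big)\sum_i\ell(dm_i)=\kappa d\,\theta D_1(m).
$$

**Part (b).** Put $s=\alpha_0/(\kappa d)$, so that $\alpha_i=\kappa sx_i$. Equations (A3) and (A4), together with $e^{D_2}\ge1$, give

$$
\begin{aligned}
\kappa dK(\nu)&\ge\kappa dD_1+\frac d2\Big(\frac{e^{D_2}}s-1+\log s-D_1\Big)-\ell(1/s)\\
&\ge\Big(\kappa-\frac12\Big)dD_1+\Big(\frac d2-1\Big)\Big(\frac{e^{D_2}}s-1+\log s\Big)\\
&\ge\Big(\kappa-\frac12\Big)dD_1+\Big(\frac d2-1\Big)\max\{D_2,\ell(1/s)\}.
\end{aligned} \tag{A6}
$$

This proves (7) for $\kappa\ge1/2$. For $\kappa<1/2$, use $D_1\le D_2$ in the first term. $\square$

### Appendix A.3. Proof of Theorem 1

**Part (a).** The claim is trivial when $\theta=0$. Otherwise, given $\nu$ with mean $m$, take $\widehat\nu$ from (6). Concavity gives

$$
\Phi(m(\widehat\nu))-\Phi(m^\circ)\ge\theta\big(\Phi(m)-\Phi(m^\circ)\big).
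$$

Proposition 1(a) and Lemma 1 give $K(\widehat\nu)\le\theta K(\nu)$. Subtract and take suprema.

**Part (b), lower bound.** Let $\kappa=1$, and define

$$
k(a)=(a-1)\psi(a)-\log\Gamma(a),\qquad k'(a)=(a-1)\psi'(a).
$$

By (A1), $k'<1$. Moreover, $k''>0$. For $a\le1$, this follows from $\psi''<0$. For $a=1+z>1$, differentiate the representation

$$
k'(1+z)=\int_0^\infty\frac{t/z}{e^{t/z}-1}\,e^{-t}\,\mathrm dt .
$$

On the set $\sum_i\alpha_i=d$, (A5) shows that $d$ times the gain equals $\sum_i[r_i(\alpha_i-1)-k(\alpha_i)]$. This function has an interior maximizer $\alpha$, because $k(0+)=\infty$. Adding a constant to all $r_i$ changes neither gain, so we may write the Lagrange condition as $r_i=k'(\alpha_i)$.

For $z<1$, put $\varphi(z)=\sup_{x>0}\{z(x-1)-\ell(x)\}=-z-\log(1-z)$. Define

$$
P(a)=(a-1)k'(a)-k(a),\qquad Q(a)=\varphi(k'(a)),\qquad R=P-Q/2 .
$$

The choice of $\alpha$ and Lemma 1 give

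$$
d\,\mathcal G_D(r)\ge\sum_iP(\alpha_i),\qquad d\,\mathcal G(r)\le\sum_iQ(\alpha_i). \tag{A7}
$$

Both $Q$ and $R$ vanish at one, and

$$
Q'(a)=\frac{k''(a)k'(a)}{1-k'(a)},\qquad R'(a)=\Big(\frac1{\psi'(a)}-a+\frac12\Big)Q'(a).
$$

The derivative $Q'$ has the sign of $a-1$. The factor in parentheses is positive by (A1) and tends to $1/2$ at zero. For each $A>1$, there is thus $\rho_A>0$ such that $R\ge\rho_AQ$ on $(0,A]$. Also, $\psi'\ge1$ on $(0,1]$, so on that interval

$$
Q(a)\ge\varphi(a-1)\ge(1-a)^2/4. \tag{A8}
$$

As $a\to\infty$, Stirling's expansion gives $k(a)=a-\frac12\log(2\pi ea)+o(1)$ and $k'(a)=1-\frac1{2a}+O(a^{-2})$. Therefore

$$
Q(a)=\log(2a)-1+o(1),\qquad R(a)\longrightarrow\tfrac12\log(\pi/e).
$$

Fix $\eta\in(0,1/2)$. Choose $A$ so that $Q(a)\le\log a$ and $R(a)\ge\frac{1-\eta}2\log(\pi/e)$ for $a\ge A$. Set

$$
\tau=\frac{(1-\eta)\log(\pi/e)}{(1+2\eta)\log d}.
$$

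For large $d$,

$$
R-\tau Q\ge
\begin{cases}
\rho_AQ/2&\text{on }(0,A],\\
0&\text{on }[A,d^{1/2+\eta}],\\
-1&\text{on }(d^{1/2+\eta},d].
\end{cases}
$$

Suppose that $j$ coordinates of $\alpha$ lie in the last interval. Since $\sum_i\alpha_i=d$, we have $\sum_i(1-\alpha_i)_+\ge jd^{1/2+\eta}/2$. By (A8) and Cauchy–Schwarz, the coordinates below one contribute at least $\rho_Aj^2d^{2\eta}/32$ to $\sum_i(R-\tau Q)(\alpha_i)$. This is at least $j$ for large $d$, so the whole sum is nonnegative.

By (A7), $\mathcal G_D(r)\ge(\frac12+\tau)\mathcal G(r)$ for all $r$ once $d$ is large. Letting $\eta\downarrow0$ proves the lower bound.

**Part (b), upper bound.** Take $r=(1-\varepsilon,0,\dots,0)$ with $\varepsilon=d^{-1/2}\log d$. Under $\nu^\circ$, the variable $du_1$ has density $\frac{d-1}d(1-x/d)^{d-2}$. This equals $(1+o(1))e^{-x}$ uniformly for $0\le x\le\sqrt{\log d}/\varepsilon$. Consequently,

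$$
d\,\mathcal G(r)=\log\int e^{(1-\varepsilon)(du_1-1)}\,\mathrm d\nu^\circ\ge\log(1/\varepsilon)-1-o(1). \tag{A9}
$$

Consider any Dirichlet law with nonnegative gain. It has $x_1\ge1$. Jensen's inequality and Lemma 1 give

$$
\frac{(x_1-1)^2}{2d}\le\sum_{i\ge2}\ell(x_i)\le(1-\varepsilon)(x_1-1)-\ell(x_1)\le\varphi(1-\varepsilon)=O(\log d).
$$

Its divergence from $\nu^\circ$ is thus at most $x_1=o(d)$. By (A6), $s=\alpha_0/d\to1$, uniformly over these laws.

The Gaussian maximizes entropy at a given variance, so $\chi_1(a)\ge1-\frac12\log(2\pi e/a)$. Retain only the first summand in (A4), and use $\chi_d(\alpha_0)\le\ell(1/s)=o(1)$. We obtain

$$
\begin{aligned}
d\,\mathcal G_D(r)&\le\sup_{x>0}\Big\{-\varepsilon x+\frac12\log(2\pi ex)-1\Big\}+o(1)\\
&=\frac12\big(\log(1/\varepsilon)-1\big)+\frac12\log(\pi/e)+o(1).
\end{aligned}
$$

Divide by (A9) and use $\log(1/\varepsilon)\sim\frac12\log d$.

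**Part (c).** Assume $\sum_ir_i=0$. Expansion of the log moment-generating function gives

$$
d\,\mathcal G(tr)\sim\frac{t^2}2\operatorname{Var}_{\nu^\circ}(d\,r\cdot u)=\frac{t^2d\,|r|^2}{2(d+1)} .
$$

A Dirichlet law with nonnegative gain has $K=O(t)$. By Pinsker's inequality, its first two moments converge to those of $\nu^\circ$, so $a=\alpha-\mathbf 1\to0$. As $(t,a)\to0$, its gain multiplied by $d$ is

$$
t\,r\cdot a-\tfrac12a^\top\mathcal Ia+o(|a|^2),\qquad\mathcal I=\psi'(1)I-\psi'(d)\mathbf 1\mathbf 1^\top .
$$

The Fisher matrix $\mathcal I$ is positive definite, and $\mathcal Ir=(\pi^2/6)r$. Hence $d\,\mathcal G_D(tr)\sim3t^2|r|^2/\pi^2$, which proves (10). $\square$

### Appendix A.4. Comparison with Unrandomized Portfolios

Under every policy, log wealth has drift bounded by $3L/2$ and quadratic-variation rate bounded by $L$. Each of its exponential moments is therefore bounded uniformly in the policy, market, and dimension. By Assumption 1 and Cauchy–Schwarz, any two such terminal log wealths satisfy

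$$
|\mathbb Ef(Y)-\mathbb Ef(Y')|\le C\|Y-Y'\|_{L^2}. \tag{A10}
$$

**Lemma A1.** *Let the allocation $m$ and the policy $\nu$ be $\mathbb F^W$-progressive, and put $m'_t=m(\nu_t)$. If*

$$
|\mu_t\cdot(m'_t-m_t)|+|\sigma_t^\top(m'_t-m_t)|+q_t\le\delta\qquad\text{for all }t,
$$

*then $|\mathbb Ef(Y^\nu)-\mathbb Ef(Y^m)|\le C\delta$.*

**Proof.** Itô's isometry gives $\|Y^{m'}-Y^m\|_{L^2}\le C\delta$, so (A10) handles the change of mean. Conditional on $W$, the difference $Y^\nu-Y^{m'}$ is Gaussian with variance $v=\int_0^Tq_t\,\mathrm dt$ and mean $-v/2$. For a Gaussian variable $N_v$ with these parameters,

$$
\mathbb Ef(y+N_v)-f(y)=\frac12\int_0^v\mathbb E(f''-f')(y+N_s)\,\mathrm ds .
$$

Since $v\le T\min\{\delta,L\}$, the right side is bounded in absolute value by $C\delta e^{C|y|}$. Substitute $y=Y^{m'}$ and take expectations. $\square$

**Lemma A2.** *If $f$ is concave and nondecreasing, then $V\le V_B$ and $J(\nu^\circ)\le\mathbb Ef(Y^{m^\circ})$.*

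**Proof.** Given a policy with mean $m$, let $\bar m$ be the $\mathbb F^W$-optional projection of $m$. Independence of $B$ and $W$ gives $\bar m_t=\mathbb E[m_t\mid\mathcal F_T^W]$ and

$$
\mathbb E\Big[\int_0^Tm_t^\top\sigma_t\,\mathrm dW_t+\int_0^T\sqrt{q_t}\,\mathrm dB_t\ \Big|\ \mathcal F_T^W\Big]=\int_0^T\bar m_t^\top\sigma_t\,\mathrm dW_t .
$$

This identity holds for simple integrands and extends by the isometry. The drift of log wealth is $m\cdot\mu-\frac12|\sigma^\top m|^2-\frac12q$. Jensen's inequality therefore gives $\mathbb E[Y^\nu\mid\mathcal F_T^W]\le Y^{\bar m}$, and hence $\mathbb Ef(Y^\nu)\le\mathbb Ef(Y^{\bar m})$.

Lemma 1 and convexity give $\mathbb EK(\nu_t)\ge\mathbb ED_1(\bar m_t)$. Thus $J(\nu)\le J_B(\bar m)$, which proves both claims. $\square$

### Appendix A.5. Proof of Theorem 2

#### Appendix A.5.1. The Guarantee

Let $f$ be concave and nondecreasing. We may assume $\theta>0$. Given an $\mathbb F^W$-progressive allocation $m$, use (6) at each time. The resulting policy $\widehat\nu$ has mean $\widehat m=(1-\theta)m^\circ+\theta m$ and covariance

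$$
\frac{\operatorname{diag}(\widehat m)-\widehat m\widehat m^\top}{\kappa d+1}.
$$

In particular, $q_t\le L/(\kappa d+1)$. Log wealth is concave in the allocation, so $Y^{\widehat m}\ge(1-\theta)Y^{m^\circ}+\theta Y^m$ almost surely. Proposition 1(a) and Lemma A1 now give

$$
J(\widehat\nu)\ge(1-\theta)\,\mathbb Ef(Y^{m^\circ})+\theta J_B(m)-C/d .
$$

Take the supremum over $m$ and apply Lemma A2. This proves (11).

#### Appendix A.5.2. Markets with Two Groups of Assets

Fix $y_0\in\mathbb R$, $b>0$, and $\varepsilon\le1/2$ with $1/\varepsilon$ an integer. Let $d\to\infty$ through multiples of $1/\varepsilon$. Give $\varepsilon d$ assets the drift $(y_0+b)/T$ and the others the drift $y_0/T$. For now, take $n=d$ and $\sigma=0$. Put

$$
\lambda=\gamma T,\qquad F(c)=f(y_0+bc)-f(y_0),\qquad h(c)=-\log(1-c).
$$

If $m$ places total weight $c$ on the first group, symmetry and convexity give $D_j(m)\ge I_j(c)$, where

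$$
I_1(c)=\varepsilon\log\frac\varepsilon c+(1-\varepsilon)\log\frac{1-\varepsilon}{1-c},\qquad I_2(c)=\log\Big(\frac{\varepsilon^2}c+\frac{(1-\varepsilon)^2}{1-c}\Big).
$$

Equality holds when the weights are equal within each group. The function $I=\theta I_1+(1-\theta)I_2$ is convex. By (7), a Dirichlet law whose mean places weight $c$ on the first group costs at least $(1-\eta_d)I(c)$, where $\eta_d=1/(\kappa d(1-\theta))\to0$.

Terminal log wealth is $y_0+b\bar c$, where $\bar c$ is the time average of that weight. Jensen's inequality in time, applied pathwise, gives

$$
V_D-f(y_0)\le(1-\eta_d)\sup_{0<c<1}\{F(c)-\lambda I(c)\}+\eta_d\max_{[0,1]}F .
$$

For a lower bound on $V$, apply Theorem 3(a) to constant allocations. Its proof below does not use Theorem 2. Since $J(\nu^\circ)=f(y_0)+F(\varepsilon)$, we obtain

$$
\begin{aligned}
\limsup_{d\to\infty}G_D&\le\sup_c\{F(c)-\lambda I(c)\}-F(\varepsilon),\\
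\liminf_{d\to\infty}G&\ge\sup_c\{F(c)-\lambda I_1(c)\}-F(\varepsilon).
\end{aligned} \tag{A11}
$$

We now let $\varepsilon\to0$, with $y_0$ and $b$ fixed, so that $F(\varepsilon)=O(\varepsilon)$. From $h(\varepsilon)\le2\varepsilon$ and the definitions,

$$
\begin{gathered}
I_1(c)\le h(c)-\varepsilon\log(c/\varepsilon),\qquad I_2(c)\ge h(c)-4\varepsilon,\\
I(c)\ge(1-\varepsilon)h(c)-\theta\varepsilon\log(c/\varepsilon)-4\varepsilon .
\end{gathered} \tag{A12}
$$

#### Appendix A.5.3. Sharpness in the Concave Case

Choose $y_0$ with $f'(y_0)>0$, and set $b=1$ and $\lambda=f'(y_0)$. Then $F(c)\le\lambda c$ and $F(c)=\lambda c+O(c^2)$. Taking $c=\sqrt\varepsilon$ in (A11) and using (A12) gives

$$
\liminf_{d\to\infty}G\ge\frac\lambda2\,\varepsilon\log(1/\varepsilon)-O(\varepsilon).
$$

On the other hand, $h(c)\ge c+c^2/2$ and $\log z\le z/2$ imply, for every $c$,

$$
\begin{aligned}
\frac{F(c)-\lambda I(c)}\lambda&\le-\frac{c^2}4+\frac{\theta\varepsilon}2\log\frac{c^2}\varepsilon+\frac{\theta\varepsilon}2\log\frac1\varepsilon+5\varepsilon\\
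&\le\frac{\theta\varepsilon}2\log\frac1\varepsilon+5\varepsilon .
\end{aligned}
$$

For any $\vartheta>\theta$, a sufficiently small fixed $\varepsilon$ therefore gives $\liminf_d(\vartheta G-G_D)>0$. Together with (11), this proves part (a).

#### Appendix A.5.4. Zero Efficiency in the Nonconcave Case

Take $y_0$ as in part (b). There is $\delta>0$ with $f(y_0+\delta)-f(y_0)>\delta f'(y_0)$. Evaluating $F/h$ at $c=\delta/b$ shows that, for a sufficiently large fixed $b$,

$$
\lambda_0:=\sup_{0<c<1}\frac{F(c)}{h(c)}>F'(0)\ge0 .
$$

The ratio $F/h$ tends to $F'(0)$ at zero and to zero at one, so it is bounded. Choose $\lambda_1\in(F'(0),\lambda_0)$ and $c_0\in(0,1)$ such that $F\le\lambda_1h$ on $(0,c_0]$.

The formulas for $I_1$ and $I_2$ show that $I/h\to1$ uniformly on $[c_0,1)$ as $\varepsilon\to0$. For small $\varepsilon$, choose the temperature by

$$
\lambda=\lambda_\varepsilon:=\max_{c_0\le c<1}\frac{F(c)}{I(c)},
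$$

and let $c_\varepsilon$ be a maximizer. Then $\lambda_\varepsilon\to\lambda_0$.

On $[c_0,1)$, we have $F-\lambda_\varepsilon I\le0$. On $(0,c_0]$, put $x=c/\varepsilon$ and $a=(\lambda_0-\lambda_1)/2$. For small $\varepsilon$, (A12) gives

$$
F(c)-\lambda_\varepsilon I(c)\le\varepsilon\big(-ax+\lambda_\varepsilon\theta\log x+4\lambda_\varepsilon\big).
$$

The bracket is bounded above uniformly in $x>0$ and small $\varepsilon$. Thus $\limsup_dG_D=O(\varepsilon)$. At $c_\varepsilon$, however,

$$
F(c_\varepsilon)-\lambda_\varepsilon I_1(c_\varepsilon)=\lambda_\varepsilon(1-\theta)(I_2-I_1)(c_\varepsilon)\ge\lambda_\varepsilon(1-\theta)\,\varepsilon\big(\log(c_0/\varepsilon)-4\big).
$$

Since $\theta<1$, for every $\vartheta>0$ a sufficiently small fixed $\varepsilon$ gives $\liminf_d(\vartheta G-G_D)>0$. This proves part (b).

Finally, replace $\sigma=0$ by $\varsigma I_d$. By (A10), the objective of every policy with finite cost changes by $O(\varsigma)$, uniformly in the policy and in $d$. The strict inequalities in both constructions persist for a small fixed $\varsigma>0$. $\square$

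### Appendix A.6. Proof of Theorem 3

#### Appendix A.6.1. Entropy and Moments of the Sampler

Put $N=\sqrt d$ and $a_i=\kappa+Nm_i$. Normalizing a random vector cannot increase relative entropy. By (A2) and (A3),

$$
\kappa dK(S(m))\le\kappa dD_1(m)+\sum_i\ell(\kappa/a_i)\le\kappa dD_1(m)+N/\kappa ,
$$

because $\ell(\kappa/a_i)\le\log(a_i/\kappa)\le Nm_i/\kappa$. This is the entropy bound in part (a).

Let $w_i$ be Euclidean vectors of norm at most one. Set

$$
\bar w=\sum_im_iw_i,\qquad \bar Z=\sum_iZ_i,\qquad\xi=\sum_iZ_i(w_i-\bar w),\qquad\zeta=\sum_iu_iw_i-\bar w .
$$

Independence and $\operatorname{Var}Z_i\le m_i/N$ give $\mathbb E\xi=0$, $\mathbb E|\xi|^2\le1/N$, and $\mathbb E(1-\bar Z)^2\le1/N$. Since $\zeta=\xi+(1-\bar Z)\zeta$ and $|\zeta|\le2$,

$$
\|\zeta\|_{L^2}\le\frac3{\sqrt N},\qquad|\mathbb E\zeta|\le\|1-\bar Z\|_{L^2}\|\zeta\|_{L^2}\le\frac3N .
$$

Apply these bounds to $w_i=\mu_t^i/L$ and to the rows of $\sigma_t/\sqrt L$. The hypothesis of Lemma A1 holds with $\delta=C/N$, which proves part (a).

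An allocation with finite barrier cost is interior almost everywhere, so $V_S\ge V_B-Cd^{-1/2}$. Part (b) now follows from Lemma A2. It remains to prove the last inequality in (13).

#### Appendix A.6.2. Replacing Entropy by an Averaged Barrier

Fix a law $\nu$ with finite cost, a matrix $\sigma$ with rows $s_i$, and now an integer $N\ge4$. Draw $u\sim\nu$. Given $u$, draw independent indices $\iota_1,\dots,\iota_N$ with distribution $u$. Let $\nu_\iota$ be the conditional law of $u$ given these indices, and let $M$ be its mean.

The mutual information between $u$ and the indices is at most $N\log d$. Lemma 1 and the chain rule for relative entropy give

$$
\mathbb ED_1(M)\le\mathbb EK(\nu_\iota)\le K(\nu)+\frac{N\log d}{\kappa d}.
$$

The function $\mathcal E(m)=\sum_im_i|s_i|^2-|\sigma^\top m|^2$ is nonnegative and concave. Since conditional expectation minimizes squared error,

$$
v:=\mathbb E|\sigma^\top(u-M)|^2\le\mathbb E\Big|\sigma^\top u-\frac1N\sum_js_{\iota_j}\Big|^2=\frac{\mathbb E\mathcal E(u)}N\le\frac{\mathbb E\mathcal E(M)}N .
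$$

We next restore this lost variance. Put $p=4v/\mathbb E\mathcal E(M)\le4/N$, with $p=0$ if the denominator vanishes. With probability $p$, independently of $M$, replace $M$ by $(M+\mathbf e_j)/2$, where the vertex $\mathbf e_j$ is drawn with probability $M_j$. Call the resulting law $\nu'$.

This operation preserves the mean and adds $p\,\mathbb E\mathcal E(M)/4=v$ to $\mathbb E|\sigma^\top M|^2$. Each replacement increases $D_1$ by at most $\log2$. Thus $\nu'$ has exactly the same $m$ and $q$ as $\nu$, and

$$
\int D_1\,\mathrm d\nu'\le K(\nu)+\frac{N\log d}{\kappa d}+\frac3N .
$$

The construction is Borel in $(\nu,\sigma)$, since it uses finitely many moments of $\nu$. We may therefore apply it at every time, leaving the wealth process (2) unchanged. With $N=\max\{4,\lceil\sqrt{d/\log d}\rceil\}$, we obtain

$$
V\le V_R+C\sqrt{\frac{\log d}d},\qquad V_R:=\sup_\nu\mathbb E\Big[f(Y^\nu)-\gamma\int_0^T\!\!\int D_1\,\mathrm d\nu_t\,\mathrm dt\Big]. \tag{A13}
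$$

#### Appendix A.6.3. Removing the Remaining Randomization

We show that $V_R=V_B$ for deterministic continuous coefficients, with $d$ fixed. Replacing every action $u$ by $(1-\rho)u+\rho m^\circ$ does not increase $D_1$, and it changes terminal log wealth by $O(\rho)$ in $L^2$. It is therefore enough to compare the two problems on the compact set $\mathcal U_\rho=(1-\rho)\mathcal U+\rho m^\circ$, where $D_1$ is continuous. The uniform exponential moments also allow us to approximate $f$ by bounded Lipschitz functions, with an error uniform over controls.

We use the following case of [18] (Chapter 4, Proposition 3.1 and Theorems 5.2 and 6.1). Suppose that the action space is compact metric and that the drift, volatility, and running reward are continuous functions of time and action alone. Suppose also that the terminal reward is bounded and Lipschitz. Then the value function, over controls adapted to the driving Brownian motion, is Lipschitz in the state and $1/2$-Hölder in time. It is the unique viscosity solution of its HJB equation with that regularity.

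Apply this result to log wealth, once with actions in $\mathcal U_\rho$ and once with probability laws on $\mathcal U_\rho$ under the weak topology. In the second problem, the expression maximized in the Hamiltonian is linear in the law, so a point mass attains its maximum. Both value functions therefore solve

$$
\partial_tv+\max_{m\in\mathcal U_\rho}\Big\{(m\cdot\mu_t)\,\partial_yv+\tfrac12|\sigma_t^\top m|^2(\partial_{yy}v-\partial_yv)-\gamma D_1(m)\Big\}=0,\qquad v(T,\cdot)=f .
$$

They coincide by uniqueness. Removing the two approximations gives $V_R=V_B$, and (A13) completes the proof. $\square$
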